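# THE BASE OF THE STRUCTURAL ORDERING BY MEANS OF THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Studený proved that the elementary imsets over a finite set with at least two elements form the base of the structural ordering. This note derives his theorem from one observation: on elementary imsets, the Euclidean length coincides with a linear function. A decomposition of an elementary imset into structural imsets is therefore a case of equality in the triangle inequality, and all its summands are parallel. No separating function has to be constructed, and the mutual position of two elementary imsets is never examined.

INDEX TERMS: Conditional independence, elementary imset, structural ordering, base, triangle inequality.

## PREFACE

The principal theorem proved in [Studený, 1995b] is Assertion 2.2, which identifies the base of the structural ordering with the set of elementary imsets. Its core is Lemma A.1 of that paper, which says that a multiple of an elementary imset has only trivial decompositions. The proof of the lemma has three cases, the last of them in six steps. The whole argument also relies on results from the two earlier parts of the series [Studený, 1994, 1995a].

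The underlying geometric fact has been obtained several times since. It appears as the minimality of the elemental information inequalities [Yeung, 2008, §14.6] and as a description of the facets of the cone of convex games [Kuipers et al., 2010]. Kashimura et al. [2011, Lemma 2.1] prove it by choosing extreme terms of a decomposition in a graded reverse lexicographic order. Generalizations are given in [Grabisch and Kroupa, 2018, Theorem 7.1] and [Padrol et al., 2021, Theorem 2.6].

The simplest earlier argument known to me is that of Csirmaz and Csirmaz [2024, Claim 2b]. For each elementary inequality they exhibit a set function that violates it and satisfies all the others. I compare it with the present proof in the Conclusions.

The idea used here is easiest to see when imsets are regarded as functions on all subsets, as is now customary. An elementary imset then has four nonzero values, each $\pm1$, so its length is $2$. Its scalar product with the function $(\operatorname{card}S)^2$ is $(k+2)^2-2(k+1)^2+k^2$, which is also $2$. So when an elementary imset is written as a nonnegative combination of elementary imsets, *the lengths add up*. This happens only for parallel vectors.

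Both ingredients are old. The equality case of the triangle inequality is classical. The constant scalar product of elementary imsets with a quadratic function of cardinality underlies the degree of an imset in [Studený, 2005]. It is also formula (8) of [Kashimura et al., 2011], where it shows that the cone of imsets is pointed. I have not seen the two combined to prove this theorem.

Section 1 gives the definitions. Section 2 contains the complete proof in the original setting of 1995, and uses no result from Studený's series. Section 3 applies the argument to two related systems of inequalities.

## NOTATION

Fix a finite set $N$ with $\operatorname{card}N\ge2$ and put

$$\mathcal U=\{S\subseteq N;\ \operatorname{card}S\ge 2\}.$$

The function $\delta_T$ equals $1$ at $T$ and $0$ elsewhere. We abbreviate $\{a\}\cup K$ to $aK$ and $\{a,b\}\cup K$ to $abK$. For real functions $x,y$ on $\mathcal U$ write

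$$\langle x,y\rangle=\sum_{S\in\mathcal U}x(S)\,y(S),\qquad \|x\|=\sqrt{\langle x,x\rangle},$$

and similarly for functions on any other finite domain. Finally, $\mathbb N=\{1,2,\dots\}$ and $\mathbb Z^+=\{0,1,2,\dots\}$.

## 1. BASIC CONCEPTS

All the concepts in this section are Studený's.

DEFINITION 1.1 (imset, elementary imset)
An *imset* is an integer-valued function on $\mathcal U$. It is *normalized* if the greatest common divisor of its values is $1$. It is *elementary* if it is the restriction to $\mathcal U$ of

$$\delta_{abK}-\delta_{aK}-\delta_{bK}+\delta_K, \tag{1.1}$$

where $a,b\in N$ are distinct and $K\subseteq N\setminus\{a,b\}$. The set of elementary imsets is denoted by $E$.

The imset (1.1) has the value $1$ at $abK\in\mathcal U$. In particular, it is nonzero and normalized.

DEFINITION 1.2 (structural ordering, base)
For a finite set $F$ of imsets, let $[F]$ be the set of imsets $w$ such that

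$$m\cdot w=\sum_{f\in F}k_f\cdot f\qquad\text{for some } m\in\mathbb N,\ k_f\in\mathbb Z^+ .$$

The members of $[E]$ are the *structural imsets*. The *structural ordering* is given by $v\preceq w\iff w-v\in[E]$. The set $F$ *establishes* this ordering if $[F]=[E]$. The *base* of $\preceq$ is the least finite set of normalized imsets, with respect to inclusion, that establishes it.

The existence of a least such set is not assumed. It is part of what will be proved.

## 2. PROOF OF THE ASSERTION

The only tool is the following standard fact.

FACT (triangle inequality)
Let $x=x_1+\dots+x_r$ in a Euclidean space. Then $\|x\|\le\sum_i\|x_i\|$. If equality holds and $x\ne0$, then every $x_i$ is a nonnegative multiple of $x$.

LEMMA 2.1 There is a real function $q$ on $\mathcal U$ such that $\|w\|\le\langle q,w\rangle$ for every structural imset $w$, with equality if $w$ is elementary.

*Proof* The length $\ell_k$ of the elementary imset $v$ given by (1.1) depends only on $k=\operatorname{card}K$: the sequence $\ell_0,\ell_1,\dots$ is $1,\sqrt3,2,2,\dots$ Put $q(S)=q_{\operatorname{card}S}$, where

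$$q_0=q_1=0,\qquad q_{k+2}=2q_{k+1}-q_k+\ell_k .$$

Since $q_0=q_1=0$, omitting the sets outside $\mathcal U$ does not affect the scalar product. Thus

$$\langle q,v\rangle=q_{k+2}-2q_{k+1}+q_k=\|v\|. \tag{2.1}$$

If $m\cdot w=\sum_{v\in E}k_v\cdot v$ with $m\in\mathbb N$ and $k_v\in\mathbb Z^+$, then $m\|w\|\le\sum_v k_v\|v\|=m\langle q,w\rangle$. ∎

For $r=2$ the next statement is Lemma A.1 of [Studený, 1995b].

LEMMA 2.2 Let $u\in E$ and $n\cdot u=w_1+\dots+w_r$, where $n\in\mathbb N$ and the $w_i$ are structural imsets. Then $w_i=c_i\cdot u$ with $c_i\in\mathbb Z^+$ for every $i$.

*Proof* By the triangle inequality and Lemma 2.1,

$$\|n\cdot u\|\ \le\ \sum_i\|w_i\|\ \le\ \sum_i\langle q,w_i\rangle\ =\ \langle q,n\cdot u\rangle\ =\ \|n\cdot u\| .$$

Equality holds throughout, so the Fact gives $w_i=c_i\cdot u$ with $c_i\ge0$. As $u$ takes the value $1$, the number $c_i$ is a value of $w_i$ and hence an integer. ∎

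ASSERTION (Assertion 2.2 of [Studený, 1995b])
The structural ordering has a base, and this base is $E$. In particular, no proper subset of $E$ establishes $\preceq$.

*Proof* The set $E$ is finite, consists of normalized imsets and establishes $\preceq$. Let $F$ be any set with these three properties, and let $u\in E$. Since $u\in[F]$, some multiple $n\cdot u$ with $n\in\mathbb N$ is a sum of members of $F$, repetitions allowed. These members are structural because $F\subseteq[F]=[E]$. Take a nonzero summand $f$. By Lemma 2.2, $f=c\cdot u$ with $c\in\mathbb N$, and $c=1$ because $f$ is normalized. Hence $u\in F$, and so $E\subseteq F$. ∎

REMARK 2.1 (imsets on all subsets)
If imsets are defined on all subsets of $N$, as in [Studený, 2005], then $\ell_k=2$ for every $k$, and (2.1) holds with $q(S)=(\operatorname{card}S)^2$. The rest of the proof is unchanged.

REMARK 2.2 (geometric meaning)
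Lemma 2.1 places all structural imsets in the circular cone $\{x;\ \|x\|\le\langle q,x\rangle\}$, and the elementary ones on its surface $\|x\|=\langle q,x\rangle$. Every ray on that surface is extreme in the circular cone, and hence in any smaller cone containing it.

## 3. EXAMPLES OF USE

This section is not needed for the Assertion. It shows that the same reasoning gives two other known results.

CONSEQUENCE 3.1 Let $V$ be a finite set of nonzero vectors in a Euclidean space, no two of them proportional. Suppose that some vector $p$ satisfies $\langle p,v\rangle=\|v\|$ for all $v\in V$. Then none of the inequalities $\langle h,v\rangle\ge0$, $v\in V$, follows from the others.

*Proof* By Farkas' lemma, a homogeneous linear inequality follows from finitely many others only if it is a nonnegative combination of them. So suppose that $u\in V$ and $u=\sum_{v\ne u}\lambda_v v$ with real $\lambda_v\ge0$. Then $\sum_{v\neq u}\|\lambda_v v\|=\langle p,u\rangle=\|u\|$. By the Fact, every $\lambda_v v$ is a multiple of $u$. Hence every $\lambda_v$ is zero, which contradicts $u\ne0$. ∎

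In both examples below, distinct vectors have distinct supports, so no two are proportional. The values of each vector also sum to zero. Adding a constant to $h$ therefore changes none of the inequalities, and the customary requirement that $h$ vanish at the least element makes no difference.

EXAMPLE 3.1 (elemental information inequalities)
Consider functions on all subsets of $N$. Let $V$ consist of the negatives of the functions (1.1), which have length $2$, and of the functions $\delta_N-\delta_{N\setminus\{a\}}$ for $a\in N$, which have length $\sqrt2$. Put

$$p(S)=-t(t-1)-\sqrt2\,t,\qquad\text{where } t=\operatorname{card}(N\setminus S).$$

This is a quadratic in $\operatorname{card}S$ with leading coefficient $-1$, so its scalar product with a vector of the first kind is $2$. For the second kind, $p(N)-p(N\setminus\{a\})=\sqrt2$. Thus no elemental inequality is redundant, as shown in [Yeung, 2008, §14.6].

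EXAMPLE 3.2 (graded lattices)
Consider functions on a finite graded lattice with rank function $\rho$. Let $V$ consist of the vectors $\delta_t-\delta_x-\delta_y+\delta_z$, where $x\ne y$ both cover $z$ and are both covered by $t$. Each has length $2$ and scalar product $2$ with $p=\rho^2$. So none of the inequalities $h(t)+h(z)\ge h(x)+h(y)$ follows from the others. For distributive lattices this is the irredundancy half of [Grabisch and Kroupa, 2018, Theorem 7.1].

## CONCLUSIONS

### Contribution

The theorem is Studený's, and what is offered here is its proof. The natural comparison is with Csirmaz and Csirmaz [2024]. For a given triplet $(a,b\,|\,K)$ they use the function

$$g(S)=\min\{\operatorname{card}S,\ \operatorname{card}K+1\}-\delta_{aK}(S)-\delta_{bK}(S).$$

Their argument is short, but reaching the Assertion from it takes three steps that are absent above.

1. *Checking $g$ against every other triplet.* This check is left to the reader in their paper. It sorts the triplets by the size of the conditioning set relative to $\operatorname{card}K$, and by which of their four sets coincide with $aK$ or $bK$. Here one function $q$ serves for all elementary imsets, and (2.1) holds by its definition.

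2. *Passing from irredundancy to indecomposability.* The function $g$ shows that an elementary imset is not a nonnegative combination of the others. To obtain Lemma 2.2, and to show that $E$ is least rather than merely minimal, one also needs the cone generated by $E$ to be pointed. Pointedness is commonly proved with a function of cardinality that is positive on $E$. Here such a function does all the work, so $g$ is not needed.

3. *Changing the domain.* The function $g$ is defined on all subsets of $N$ and must be standardized before it applies to imsets on $\mathcal U$. The proof above works directly on either domain.

### Tasks to be Solved

The method only confirms that given generators of a cone are extreme. It does not describe the facets of the cone generated by $E$, so it does not address the problem of characterizing the skeleton raised in [Studený, 1995b].

## REFERENCES

Csirmaz, E. P. and L. Csirmaz [2024], "Attempting the impossible: enumerating extremal submodular functions for n = 6." arXiv:2410.15502.

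Grabisch, M. and T. Kroupa [2018], "The cone of supermodular games on finite distributive lattices." arXiv:1803.07557.

Kashimura, T., T. Sei, A. Takemura and K. Tanaka [2011], "Cones of elementary imsets and supermodular functions: a review and some new results." arXiv:1109.2408.

Kuipers, J., D. Vermeulen and M. Voorneveld [2010], "A generalization of the Shapley–Ichiishi result." *International Journal of Game Theory*, 39, pp. 585–602.

Padrol, A., V. Pilaud and G. Poullot [2021], "Deformed graphical zonotopes." arXiv:2111.12422.

Studený, M. [1994], "Description of structures of stochastic conditional independence by means of faces and imsets. 1st part: introduction and basic concepts." *International Journal of General Systems*, 23, pp. 123–137.

Studený, M. [1995a], "Description of structures of stochastic conditional independence by means of faces and imsets. 2nd part: basic theory." *International Journal of General Systems*, 23, pp. 201–219.

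Studený, M. [1995b], "Description of structures of stochastic conditional independence by means of faces and imsets. 3rd part: examples of use and appendices." *International Journal of General Systems*, 23, pp. 323–341.

Studený, M. [2005], *Probabilistic Conditional Independence Structures.* Springer, London.

Yeung, R. W. [2008], *Information Theory and Network Coding.* Springer, New York.
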